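# A One-Step Proof of Stability via Ranking Supermartingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Lechner, Žikelić, Chatterjee and Henzinger showed that a ranking supermartingale (RSM) certifies almost-sure (a.s.) asymptotic stability of a discrete-time stochastic control system. We prove this theorem by examining a single step of the system. If $V$ is the RSM and $h$ is the probability of failing to stabilize, then any nonnegative lower bound on $V/h$ can be raised by $\epsilon$, which forces $h=0$. The proof uses no martingale, hitting time, sum over time steps or fixed-point iteration. We also derive their bounds on the stabilization time without martingale theory. One of these bounds is false as printed, so we give a counterexample and prove the bound under its intended hypothesis.

## Introduction

A learned controller comes with no guarantee that it brings the system back to a safe region. Lechner et al. (2022) obtain such a guarantee from a *ranking supermartingale (RSM)*. This is a nonnegative function $V$ on states that loses at least $\epsilon>0$ on average in every step taken outside the region. Their main theorem, on which the correctness of their verifier rests, says that an RSM implies a.s. asymptotic stability.

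The usual proofs, including the elementary ones, reach this conclusion by a detour. They follow the system for $t$ steps, accumulate the decrease of $V$, and let $t\to\infty$ to bound the expected hitting time of the region. Stability is then deduced from that bound.

For deterministic systems there is a more direct argument. Among the states that fail to stabilize, take one whose rank is nearly minimal. Its successor also fails, and has a rank that is too small. With noise this breaks down, because a failing state may have successors that do not fail. We show that the argument works again once the rank is *divided by the probability of failure*.

**Contributions.** This paper contains the following.

1. A one-step proof of the main theorem of Lechner et al. (2022, Theorem 1), at full strength. Its only tool is Tonelli's theorem.
2. An extension of the same proof to certificates whose decrease is not uniform, where the expected hitting time may be infinite.
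3. Short proofs of the stabilization time bounds (their Theorem 2), with a necessary correction to the exponential bound.

## Related Work

**Proofs by summation.** The expected decrease criterion goes back to Foster (1953), and Chakarov and Sankaranarayanan (2013) introduced RSMs for probabilistic programs. Following Ferrer Fioriti and Hermanns (2015) and Chatterjee et al. (2016), Lechner et al. construct a stopped supermartingale and add up its expected decrements. The simplest earlier proof known to us is the version of this argument that dispenses with filtrations. It is given for the additive drift theorem by Lengler and Steger (2018), and reproduced by Lengler (2017, Theorem 1).

**Proofs by fixed points.** The expected hitting time is the least nonnegative solution of its first-step equation (Norris 1997, Section 1.3). Takisaka et al. (2018) derive the soundness of RSMs from this characterization, which is itself proved by iterating and passing to a limit. Kura, Unno and Tsukada (2026) use generalized RSMs to certify that a fixed point is unique, again relying on limits of iterates. Their work is the closest to ours in viewpoint. In effect we prove a special case of such uniqueness, but directly and without iterating.

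**Maximum principles.** The ingredients of our proof are classical. The deterministic argument above is the one behind the ranking functions of Floyd (1967). The harmonicity of escape probabilities is standard. Comparing two functions through the extreme value of their quotient is the device of the generalized maximum principle (Protter and Weinberger 1967), and division by a harmonic function is the $h$-transform of Doob (1957). Our contribution is to combine these into a proof of the RSM theorem. We are not aware of an earlier appearance of this proof, although an argument this short may be folklore.

**Tail bounds.** We claim no new method for the time bounds. We use first-step induction as in Norris (1997), exponential moments as in Hajek (1982), and the multiplicative drift argument of Doerr and Goldberg (2013).

## Preliminaries

We work in the model of Lechner et al. (2022). States evolve according to
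$$\mathbf x_{t+1}=f(\mathbf x_t,\pi(\mathbf x_t),\omega_t),\qquad t\in\mathbb N_0 .$$
Here $f:\mathcal X\times\mathcal U\times\mathcal N\to\mathcal X$ is the dynamics function and $\pi:\mathcal X\to\mathcal U$ is the policy. The disturbances $\omega_0,\omega_1,\dots$ are independent, each with distribution $d$ on $\mathcal N$. For a nonnegative Borel function $g$ on $\mathcal X$, we write
$$F(\mathbf x,\omega)=f(\mathbf x,\pi(\mathbf x),\omega),\qquad Pg(\mathbf x)=\mathbb E_{\omega\sim d}\big[g(F(\mathbf x,\omega))\big].$$

**Model assumptions.** The sets $\mathcal X$, $\mathcal U$ and $\mathcal N$ are Borel subsets of Euclidean spaces, and $f$ and $\pi$ are Borel maps. Lechner et al. further assume that $\mathcal X$ is compact, $f$ and $\pi$ are Lipschitz, $d$ is a product distribution, the RSM is continuous and the target region has non-empty interior. We need none of these assumptions, so our setting contains theirs.

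**Probability space of trajectories.** We draw $(\omega_t)_{t\in\mathbb N_0}$ from the product measure on $\mathsf{support}(d)^{\mathbb N_0}$. The symbols $\mathbb P_{\mathbf x}$ and $\mathbb E_{\mathbf x}$ indicate that $\mathbf x_0=\mathbf x$.

**Almost-sure asymptotic stability.** Throughout, $\mathcal X_s\subseteq\mathcal X$ is a non-empty Borel set that is *closed under system dynamics*. This means that $F(\mathbf x,\omega)\in\mathcal X_s$ whenever $\mathbf x\in\mathcal X_s$ and $\omega\in\mathsf{support}(d)$. Distances are taken in the $l_1$-norm.

**Definition 1.** A trajectory *stabilizes* if $\operatorname{dist}(\mathbf x_t,\mathcal X_s)\to0$. The set $\mathcal X_s$ is *a.s. asymptotically stable* if, from every initial state, the trajectory stabilizes with probability $1$.

## Theoretical Results

We first state the stability theorem and compare our proof with the earlier ones. We then turn to the stabilization time.

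**Ranking supermartingales.** The certificate is defined as follows.

**Definition 2.** Let $\epsilon>0$. A Borel function $V:\mathcal X\to[0,\infty)$ is an *$\epsilon$-RSM for $\mathcal X_s$* if
$$V(\mathbf x)\ \ge\ PV(\mathbf x)+\epsilon\qquad\text{for all }\mathbf x\in\mathcal X\setminus\mathcal X_s. \tag{1}$$

**Theorem 1** (Lechner et al. 2022). *If $\mathcal X_s$ admits an $\epsilon$-RSM for some $\epsilon>0$, then it is a.s. asymptotically stable.*

The idea is to consider the probability $h(\mathbf x)$ of not stabilizing from $\mathbf x$. This function is at most $1$, vanishes on $\mathcal X_s$, and satisfies $Ph=h$. Hence, if $V\ge ah$ for a constant $a\ge 0$, then outside $\mathcal X_s$ we have
$$V\ \ge\ PV+\epsilon\ \ge\ ah+\epsilon\ \ge\ (a+\epsilon)h .$$
So there is no largest such constant, which is possible only if $h=0$. The formal proof is in the Supplementary Material.

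**Comparison with earlier proofs.** The two short earlier proofs and ours all use the Markov property and the closedness of $\mathcal X_s$. Table 1 lists what else they need, where $T$ is the hitting time of $\mathcal X_s$.

| | Summation | Least fixed point | This paper |
|---|---|---|---|
| Auxiliary objects | $T$ and a process modified at $T$ | $T$ and a sequence of iterates | one function and one number |
| Use of eq. (1) | at every time $t$ | for every iterate | once |
| Combining the steps | telescoping sum | induction | not needed |
| Limit of finite-horizon bounds | tail-sum formula for $\mathbb E[T]$ | convergence of the iterates to $\mathbb E[T]$ | not needed |
| Conclusion | $\mathbb E[T]<\infty$, so $T<\infty$ a.s., so stability | same as for summation | $h=0$, which is Definition 1 |

*Table 1: The steps in three proofs of Theorem 1.*

The additional steps in the earlier proofs yield a bound on $\mathbb E[T]$, which stability does not require. Because our argument avoids that bound, it also applies when no such bound exists. The next statement is the Markov case of a theorem of Kenyon-Roberts and Ong (2021, Theorem V.4), and it costs us one more case distinction.

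**Proposition 1.** *Theorem 1 remains true if $\epsilon$ in eq. (1) is replaced by $\eta(V(\mathbf x))$, where $\eta:[0,\infty)\to(0,\infty)$ is non-increasing.*

An example is the symmetric random walk on $\mathbb N_0$ absorbed at $0$, with $V(x)=\sqrt x$. Its expected hitting time is infinite from every $x\geq1$.

**Bounds on the convergence time.** The *stabilization time* is $T=\inf\{t\in\mathbb N_0\mid \mathbf x_t\in\mathcal X_s\}$, with $\inf\emptyset=\infty$. For $c>0$, we say that *$V$ has $c$-bounded differences* if $|V(F(\mathbf x,\omega))-V(\mathbf x)|\le c$ for all $\mathbf x\notin\mathcal X_s$ and $\omega\in\mathsf{support}(d)$.

**Theorem 2.** *Let $V$ be an $\epsilon$-RSM for $\mathcal X_s$. The following hold for all $\mathbf x_0\in\mathcal X$ and all integers $t\ge1$.*

1. $\mathbb E_{\mathbf x_0}[T]\le V(\mathbf x_0)/\epsilon$.
2. $\mathbb P_{\mathbf x_0}[T\ge t]\le V(\mathbf x_0)/(\epsilon t)$.
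3. *If $V$ has $c$-bounded differences, then*
$$\mathbb P_{\mathbf x_0}[T\ge t]\le e^{\epsilon V(\mathbf x_0)/(c+\epsilon)^2}\cdot e^{-t\epsilon^2/(2(c+\epsilon)^2)}.$$
4. *If $V\le M$ for a constant $M>\epsilon$, then*
$$\mathbb P_{\mathbf x_0}[T\ge t]\le \frac{V(\mathbf x_0)}{\epsilon}\Big(1-\frac{\epsilon}{M}\Big)^{t-1}.$$

Parts 1–3 are the bounds of Lechner et al., with the same constants. Each part follows by induction on $t$ from a one-step inequality, as shown in the Supplementary Material.

The hypothesis of part 3 differs from the printed one. Lechner et al. assume that the *state* has bounded differences, that is, $\|F(\mathbf x,\omega)-\mathbf x\|_1\le c$. Their proof, however, applies this bound to the differences of $V$. The change cannot be avoided.

**Proposition 2.** *Part 3 of Theorem 2 is false if $c$ bounds only the differences of the state, even under all the model assumptions of Lechner et al.*

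Two exponential bounds do hold under the printed hypothesis. If $V$ is $L_V$-Lipschitz, then part 3 applies with $L_Vc$ in place of $c$. Part 4 applies to every continuous RSM on a compact state space, with no condition on differences.

## Conclusion

The soundness of RSMs for a.s. asymptotic stability follows from one application of the expected decrease condition, once the certificate is compared with the failure probability. The time bounds need only induction, provided that bounded differences are imposed on the certificate. It would be interesting to see whether the same quotient shortens the soundness proofs of reach-avoid and lexicographic supermartingales.

## References

- Chakarov, A.; and Sankaranarayanan, S. 2013. Probabilistic Program Analysis with Martingales. In *CAV*.
- Chatterjee, K.; Fu, H.; Novotný, P.; and Hasheminezhad, R. 2016. Algorithmic Analysis of Qualitative and Quantitative Termination Problems for Affine Probabilistic Programs. In *POPL*.
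- Doerr, B.; and Goldberg, L. A. 2013. Adaptive Drift Analysis. *Algorithmica* 65.
- Doob, J. L. 1957. Conditional Brownian Motion and the Boundary Limits of Harmonic Functions. *Bull. Soc. Math. France* 85.
- Ferrer Fioriti, L. M.; and Hermanns, H. 2015. Probabilistic Termination: Soundness, Completeness, and Compositionality. In *POPL*.
- Floyd, R. W. 1967. Assigning Meanings to Programs. *Proc. Symp. Appl. Math.* 19.
- Foster, F. G. 1953. On the Stochastic Matrices Associated with Certain Queuing Processes. *Ann. Math. Statist.* 24.
- Hajek, B. 1982. Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications. *Adv. Appl. Probab.* 14.
- Kenyon-Roberts, A.; and Ong, C.-H. L. 2021. Supermartingales, Ranking Functions and Probabilistic Lambda Calculus. arXiv:2102.11164.
- Kura, S.; Unno, H.; and Tsukada, T. 2026. Supermartingales for Unique Fixed Points: A Unified Approach to Lower Bound Verification. *Proc. ACM Program. Lang.* 10 (PLDI). arXiv:2504.04132.
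- Lechner, M.; Žikelić, Đ.; Chatterjee, K.; and Henzinger, T. A. 2022. Stability Verification in Stochastic Control Systems via Neural Network Supermartingales. In *AAAI*. arXiv:2112.09495.
- Lengler, J. 2017. Drift Analysis. arXiv:1712.00964.
- Lengler, J.; and Steger, A. 2018. Drift Analysis and Evolutionary Algorithms Revisited. *Combin. Probab. Comput.* 27. arXiv:1608.03226.
- Norris, J. R. 1997. *Markov Chains*. Cambridge University Press.
- Protter, M. H.; and Weinberger, H. F. 1967. *Maximum Principles in Differential Equations*. Prentice-Hall.
- Takisaka, T.; Oyabu, Y.; Urabe, N.; and Hasuo, I. 2018. Ranking and Repulsing Supermartingales for Reachability in Probabilistic Programs. arXiv:1805.10749.

---

# Supplementary Material

## Proofs of Theorem 1 and Theorem 2

### An Aside on the First Step

We use the Markov property in the following form. Let $\Phi$ be a nonnegative Borel function of a sequence of states, and let $g(\mathbf x)=\mathbb E_{\mathbf x}[\Phi(\mathbf x_0,\mathbf x_1,\dots)]$. Then $g$ is Borel and
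$$\mathbb E_{\mathbf x}[\Phi(\mathbf x_1,\mathbf x_2,\dots)]=Pg(\mathbf x). \tag{2}$$
Indeed, each $\mathbf x_t$ is a Borel function of $(\mathbf x,\omega_0,\omega_1,\dots)$. For fixed $\omega_0$, the sequence $\mathbf x_1,\mathbf x_2,\dots$ is the trajectory generated from $F(\mathbf x,\omega_0)$ by $\omega_1,\omega_2,\dots$. Both claims therefore follow from Tonelli's theorem, integrating over $\omega_0$ last.

### Theorem Proofs

**Proof of Theorem 1.** Let $V$ be an $\epsilon$-RSM, and define
$$h(\mathbf x)=\mathbb P_{\mathbf x}\big[\operatorname{dist}(\mathbf x_t,\mathcal X_s)\not\to0\big].$$
Since $\mathcal X_s$ is closed under system dynamics, $h=0$ on $\mathcal X_s$. Deleting the first term of a sequence does not affect its convergence, so eq. (2) gives $Ph=h$.

Suppose that $h$ is not identically zero, and let
$$a=\inf\{V(\mathbf x)/h(\mathbf x)\mid h(\mathbf x)>0\}\in[0,\infty).$$
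Then $V\ge ah$ on all of $\mathcal X$, because $V\geq 0$ where $h$ vanishes. Any $\mathbf x$ with $h(\mathbf x)>0$ lies outside $\mathcal X_s$, so
$$V(\mathbf x)\ \ge\ PV(\mathbf x)+\epsilon\ \ge\ a\,h(\mathbf x)+\epsilon\ \ge\ (a+\epsilon)\,h(\mathbf x). \tag{3}$$
The first inequality is eq. (1), the second uses $PV\ge aPh=ah$, and the third uses $h\le1$. Dividing by $h(\mathbf x)$ and taking the infimum gives $a\ge a+\epsilon$, a contradiction. Hence $h=0$. ∎

**Proof of Theorem 2.** Let $m_t(\mathbf x)=\mathbb E_{\mathbf x}[\min\{T,t\}]$ and $q_t(\mathbf x)=\mathbb P_{\mathbf x}[T\ge t]$, so that $m_0=0$ and $q_0=1$. If $\mathbf x_0\notin\mathcal X_s$, then $T$ is one more than the stabilization time of $\mathbf x_1,\mathbf x_2,\dots$. By eq. (2), for every $t\ge0$,
$$m_{t+1}=1+Pm_t\quad\text{and}\quad q_{t+1}=Pq_t\qquad\text{on }\mathcal X\setminus\mathcal X_s. \tag{4}$$
On $\mathcal X_s$ we have $m_{t+1}=q_{t+1}=0$. Each induction step below therefore needs checking only outside $\mathcal X_s$.

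*Parts 1 and 2.* We have $\epsilon m_0\le V$. If $\epsilon m_t\le V$, then eqs. (4) and (1) give $\epsilon m_{t+1}\le\epsilon+PV\le V$ outside $\mathcal X_s$. Thus $m_t\le V/\epsilon$ for all $t$. Part 1 follows by monotone convergence, and part 2 follows from $t\,q_t\le m_t$.

*Part 3.* Let $\lambda=\epsilon/(c+\epsilon)^2$ and $r=\epsilon/(c+\epsilon)$. Fix $\mathbf x\notin\mathcal X_s$ and put
$$Z=\lambda\big(V(F(\mathbf x,\omega))-V(\mathbf x)\big),\qquad\omega\sim d.$$
Then $\mathbb E[Z]\le-\lambda\epsilon$ and $|Z|\le\lambda c\le r<1$. Bounding the tail of the exponential series by a geometric series gives
$$e^Z-1-Z\ \le\ \frac{Z^2}{2(1-r)}\ \le\ \frac{\lambda^2c\,(c+\epsilon)}{2}\ \le\ \frac{\lambda\epsilon}{2}.$$
Hence $\mathbb E[e^Z]\le1-\lambda\epsilon/2\le e^{-\lambda\epsilon/2}$. In other words,
$$P(e^{\lambda V})\le e^{-\lambda\epsilon/2}\,e^{\lambda V}\qquad\text{on }\mathcal X\setminus\mathcal X_s.$$
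Since $q_0=1\le e^{\lambda V}$, induction using eq. (4) yields $q_t\le e^{\lambda V}e^{-t\lambda\epsilon/2}$. Substituting the value of $\lambda$ gives the claim.

*Part 4.* By eq. (1), $V\ge\epsilon$ outside $\mathcal X_s$, so $q_1\le V/\epsilon$ everywhere. Outside $\mathcal X_s$ we also have $PV\le V-\epsilon\le(1-\epsilon/M)V$. Induction using eq. (4) yields $q_t\le(1-\epsilon/M)^{t-1}V/\epsilon$. ∎

## Proofs of Proposition 1 and Proposition 2

**Proof of Proposition 1.** Define $h$ as in the proof of Theorem 1. Suppose that it is not identically zero, and define $a$ as before. Let $h(\mathbf x)>0$.

- If $V(\mathbf x)>a+1$, then $V(\mathbf x)/h(\mathbf x)>a+1$, since $h\le1$.
- If $V(\mathbf x)\le a+1$, then $\eta(V(\mathbf x))\ge\eta(a+1)$. So eq. (3) holds at $\mathbf x$ with $\epsilon=\eta(a+1)$.

Taking the infimum gives $a\ge a+\min\{1,\eta(a+1)\}$, a contradiction. ∎

**Proof of Proposition 2.** Take $\mathcal X=[0,1]$, $\mathcal X_s=[0,\tfrac12]$, $\mathcal U=\{0\}$ and $\mathcal N=\{0,1\}$. Let $f(x,u,\omega)=\omega x$, where $\omega=1$ with probability $9/10$. The state space is compact, and $f$ and the constant policy are Lipschitz. The set $\mathcal X_s$ has non-empty interior and is closed under system dynamics. The state moves by at most $c=1$ in each step.

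The continuous function $V(x)=20x$ is an RSM with $\epsilon=1$, because $V(x)-PV(x)=2x>1$ for $x>\tfrac12$. For $x_0=1$, the bound in question would read $\mathbb P_1[T\ge t]\le e^{5-t/8}$.

However, $T\ge t$ holds exactly when the first $t-1$ disturbances all equal $1$. Since $10/9<e^{1/9}$, for every $t\ge360$ we have
$$\mathbb P_1[T\ge t]=(9/10)^{t-1}>e^{-t/9}\ge e^{5-t/8}.$$
This contradicts the bound. ∎
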